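# Lossy Compression of Finite Markov Sources: The Gaussian Approximation with a Logarithmic Mean Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossy compression of $n$ samples of a stationary, irreducible, aperiodic Markov chain. The alphabets are finite, the distortion is additive, and every letter has a zero-distortion reproduction. The rate-distortion function $\mathbb R(d)$ of such a source has no known closed form in general. We show that the minimum rate at excess-distortion probability $\epsilon$ nevertheless satisfies
$$R(n,d,\epsilon)=\mathbb R(d)+\sqrt{\frac{\mathbb V(d)}{n}}\,Q^{-1}(\epsilon)+\frac{\Delta_n(d)}{n},$$
where $\mathbb V(d)$ is the limiting normalized variance of the tilted information, and the integral of $|\Delta_n(d)|$ over $d\ge d_0$ is $O(\log n)$ for every $d_0>0$. This is the order of the remainder for memoryless sources, and it cannot be improved in general. Pointwise, $\Delta_n(d)\ge -O(\log n)$ at every $d>0$, and $\Delta_n(d)=O(\log^{2+\eta}n)$ for all $\eta>0$ at almost every $d$. The redundancies of average-distortion coding and of variable-length coding, integrated over $d\ge d_0$, are $O(\log n/n)$. An intermediate result needs neither stationarity nor ergodicity: if the information density between past and future is $O(\log n)$ with high probability, then the minimum code size is given, up to polynomial factors and a small shift in $\epsilon$, by a quantile of the tilted information maximized over its slope.

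## I. Introduction

The rate-distortion function of a stationary ergodic source is a limit of $n$-letter mutual information minimizations [1], [2]. For sources with memory this limit can rarely be evaluated. Even for the symmetric binary Markov chain under Hamming distortion, a formula is known only below Gray's critical distortion [3]. Above it one has bounds [4], [5], and the optimal reproduction process is unknown.

For memoryless sources the approach to the limit is well understood. Under an average distortion constraint, and for variable-length codes with guaranteed distortion, the gap is of order $\log n/n$ [6]. Under an excess-distortion constraint, Ingber and Kochman [7] and Kostina and Verdú [8] proved, under regularity conditions, the Gaussian approximation
$$R(n,d,\epsilon)=\mathbb R(d)+\sqrt{\frac{\mathbb V(d)}{n}}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}{n}\Big).\tag{1}$$
The third-order term is studied in [9].

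Tian and Kostina [10] obtained the first two terms of (1) for the Gauss-Markov source. They asked how widely the dispersion equals the limiting normalized variance of the $\mathsf d$-tilted information. Taşçı and Kostina [11] obtained the full expansion (1) for Gaussian autoregressive sources. Both papers rotate the source into independent coordinates and use an explicit optimal test channel. Neither step is available for a finite Markov chain. For the symmetric binary chain, Krishnamachari [12] proved that the normalized variance converges, conjectured that its limit is the operational dispersion, and left achievability open.

In this paper we prove (1) for all finite, irreducible, aperiodic Markov chains, with the remainder measured in the mean over distortion levels bounded away from zero (Theorem 1). The distortion measure is subject only to condition (2) below, and nothing is assumed about the optimal test channels. In the same sense we obtain the redundancy $O(\log n/n)$ under the other two criteria (Theorem 2). The converse half of (1) holds at every level. We do not prove the achievability half at every level: our pointwise bound holds at almost every $d$ and is larger by a factor $\log^{1+\eta}n$.

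The proof has three parts.

1. We reduce the coding problem to the tilted information maximized over its slope, for an arbitrary finite-alphabet source (Theorem 3).
2. We prove a Berry-Esseen bound for the $n$-letter tilted information at a fixed slope, without computing it (Theorem 4).
3. We show that the gain from maximizing over the slope, integrated over $d$, is controlled by an area that grows by at most a constant each time the blocklength doubles (Theorem 5).

Section II formulates the problem and Section III states the results. Sections IV and V contain the converse and achievability proofs. Section VI concludes. The technical tools are proved in the appendices.

*Notation:* Boldface letters denote strings, and $\mathbf x_I$ is the restriction of $\mathbf x$ to an interval $I$. Logarithms are natural, $a_+=\max(a,0)$, and $Q$ is the standard Gaussian tail function. The positive constants $C,c$ may change from line to line. They depend only on the transition matrix, the distortion measure, $d_0$ and $\epsilon$, and never on $n$, $d$ or the slope $\lambda$.

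## II. Problem Formulation

### A. Operational definitions

The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite. The distortion measure $\rho:\mathcal X\times\mathcal Y\to[0,1]$ satisfies
$$\min_y\rho(x,y)=0\quad\text{for every }x\in\mathcal X.\tag{2}$$
For strings, put $\rho(\mathbf x,\mathbf y)=\sum_i\rho(x_i,y_i)$ and $\mathcal B(\mathbf x,d)=\{\mathbf y\in\mathcal Y^n:\rho(\mathbf x,\mathbf y)\le nd\}$.

The source block $\mathbf X\in\mathcal X^n$ has law $P$. We study three operational quantities.

- $M^\star(n,d,\epsilon)$ is the least size of a codebook that meets $\mathcal B(\mathbf X,d)$ with probability at least $1-\epsilon$, and $R(n,d,\epsilon)=\frac1n\log M^\star(n,d,\epsilon)$.
- $R_{\rm av}(n,d)$ is the least rate of a codebook with expected total distortion at most $nd$.
- $R_{\rm var}(n,d)$ is the least expected length, in nats per letter, of a prefix code whose total distortion never exceeds $nd$.

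A *Markov source* is a stationary, irreducible, aperiodic chain on $\mathcal X$. Zero transition probabilities are allowed. If $K$ is the reciprocal of the smallest stationary probability, then for consecutive strings
$$P(\mathbf x'\mathbf x'')\le K\,P(\mathbf x')P(\mathbf x'').\tag{3}$$
Compressing a function $\phi(X_i)$ of such a chain is the same problem as compressing the chain under the distortion $\rho(\phi(x),y)$. Hidden Markov sources of this form are therefore covered as well.

### B. Informational definitions

For a distribution $\nu$ on $\mathcal Y^n$ and a slope $\lambda\ge0$, let
$$Z_\nu(\mathbf x,\lambda)=\sum_{\mathbf y}\nu(\mathbf y)e^{-\lambda\rho(\mathbf x,\mathbf y)}.\tag{4}$$
Choose $\nu_\lambda$ to maximize $\mathbb E\log Z_\nu(\mathbf X,\lambda)$, and define
$$J_n(\mathbf x,\lambda)=-\log Z_{\nu_\lambda}(\mathbf x,\lambda),\qquad F_n(\lambda)=\mathbb E J_n(\mathbf X,\lambda).\tag{5}$$
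By strict concavity of the logarithm, $J_n$ does not depend on this choice on the support of $P$. Changing one letter of $\mathbf x$ changes $J_n(\mathbf x,\lambda)$ by at most $\lambda$.

It is classical [2], [13] that $F_n(\lambda)=\min\{I(\mathbf X;\mathbf Y)+\lambda\,\mathbb E\rho(\mathbf X,\mathbf Y)\}$, the minimum being over test channels, and that the $n$-th order rate-distortion function satisfies
$$n\mathbb R_n(d)=\sup_{\lambda\ge0}\{F_n(\lambda)-\lambda nd\},\qquad d\ge0.\tag{6}$$
The $\mathsf d$-tilted information of [8], [10] is $J_n(\mathbf x,\lambda_n)-\lambda_n nd$, where $\lambda_n$ attains (6).

Throughout, fix $d_0\in(0,1)$ and put $\Lambda=\lceil(\log|\mathcal Y|+2)/d_0\rceil$. For a Markov source, Lemma 1 below shows that $F_n/n$ converges uniformly to a function $F$. This function is concave, nondecreasing and 1-Lipschitz, with values in $[0,\log|\mathcal Y|]$. Hence
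$$\mathbb R(d)=\lim_{n\to\infty}\mathbb R_n(d)=\max_{0\le\lambda\le\Lambda}\{F(\lambda)-\lambda d\},\qquad d\ge d_0.\tag{7}$$
Let $\lambda_d$ be the smallest maximizer, and define
$$v(\lambda)=\lim_{n\to\infty}\frac1n\operatorname{Var}J_n(\mathbf X,\lambda),\qquad \mathbb V(d)=v(\lambda_d).\tag{8}$$
By Theorem 4, the limit exists uniformly on $[0,\Lambda]$ and is continuous. If $\mathbb R$ is differentiable at $d$, the maximizer in (7) is unique and $\lambda_n\to\lambda_d$. At all such $d$, therefore, $\mathbb V(d)$ is the informational dispersion of [10].

Finally, let $\mathcal G_n=\{0,\frac1n,\frac2n,\dots,\Lambda\}$. The *envelope* of the tilted information is
$$\jmath_n^*(\mathbf x,d)=\max_{\lambda\in\mathcal G_n}\{J_n(\mathbf x,\lambda)-\lambda nd\}\ \ge 0.\tag{9}$$
It allows each source string its own slope.

### C. Related work

For Markov sources, Wyner and Ziv [4] proved $\mathbb R_n(d)-\mathbb R(d)=O(1/n)$. This compares two informational quantities and does not bound the redundancy of codes. Krishnamachari [12] proved convergence of the normalized variance for symmetric, positively correlated binary chains at interior points of differentiability of $\mathbb R$. He also proved a second-order converse up to Gray's critical distortion.

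For arbitrary sources, Kontoyiannis [14] and Kontoyiannis and Zhang [15] characterized optimal code lengths, up to logarithmic terms, by the probabilities of distortion balls under an optimized reproduction law. Our Lemma 3 replaces these probabilities by the envelope (9), which is built from nearly additive functions of the source.

Three ideas below come from elsewhere. Inequality (10) is the classical optimality condition [2], [13]. We turn it into pointwise comparisons as is done for log-optimal portfolios [16] and in [14], [15]. The sparse family of supporting lines in Lemma 5 is a version of a device of Erdős and Kővári [17].

## III. Main Results

### A. Preliminary: splitting a block

**Lemma 1.** *For any source, any $\lambda\ge0$ and any $\nu$,*
$$\mathbb E\big[Z_\nu(\mathbf X,\lambda)\,e^{J_n(\mathbf X,\lambda)}\big]\le1.\tag{10}$$
*For a Markov source and a partition of $\{1,\dots,n\}$ into $k$ intervals $I$, the variable $B=J_n(\mathbf X,\lambda)-\sum_IJ_{|I|}(\mathbf X_I,\lambda)$ satisfies*
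$$\mathbb Ee^{B}\le1,\qquad \mathbb Ee^{-B}\le K^{k-1}.\tag{11}$$
*Moreover, $F=\lim F_n/n$ exists and*
$$nF\le F_n\le nF+\log K.\tag{12}$$

**Lemma 2.** *For a Markov source and a partition into $k$ intervals, $\mathbf X$ can be coupled with a string $\tilde{\mathbf X}$ whose blocks $\tilde{\mathbf X}_I$ are independent, each distributed as $\mathbf X_I$, so that the Hamming distance $D$ between $\mathbf X$ and $\tilde{\mathbf X}$ satisfies $\mathbb Ee^{cD}\le C^k$.*

*Proofs.* Appendix B-A.

### B. Gaussian approximation for Markov sources

**Theorem 1.** *Consider a Markov source and a distortion measure satisfying (2). Fix $\epsilon,d_0\in(0,1)$ and let*
$$\Delta_n(d)=\log M^\star(n,d,\epsilon)-n\mathbb R(d)-\sqrt{n\mathbb V(d)}\,Q^{-1}(\epsilon).\tag{13}$$

*(a) For all $n\ge2$ and all $d\in[d_0,1]$, $\Delta_n(d)\ge-C\log n$.*

*(b) For all $n\ge2$,*
$$\int_{d_0}^1|\Delta_n(d)|\,\mathrm dd\le C\log n.\tag{14}$$

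*(c) For almost every $d\in(0,1)$ and every $\eta>0$, $\Delta_n(d)=O(\log^{2+\eta}n)$. The exceptional set does not depend on $\epsilon$.*

*(d) At every $d\in(0,1)$ where $\mathbb R(d+w)+\mathbb R(d-w)-2\mathbb R(d)=O(w^2)$ as $w\to0$, we have $\Delta_n(d)=O(n^{1/3}\log^{2/3}n)$.*

Part (a) is proved in Section IV and the other parts in Section V. In particular, the dispersion formula proposed in [10] and conjectured in [12] holds for every Markov source at the levels in (c) and (d). These levels are not restricted to lie below a critical distortion.

*Remark 1.* The order in (14) cannot be improved in general. For fair coin flips under Hamming distortion, $\mathbb V=0$ and $M^\star\ge(1-\epsilon)2^n/|\mathcal B(\mathbf x,d)|$. Stirling's formula gives $\Delta_n(d)\ge\frac12\log n-O(1)$, uniformly on compact subsets of $(0,\frac12)$.

Under the other two criteria there is no dispersion term. The next theorem bounds the area between the operational curve and $\mathbb R$.

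**Theorem 2.** *Under the assumptions of Theorem 1, for $n\ge2$ and $R_\bullet\in\{R_{\rm av},R_{\rm var}\}$, we have $R_\bullet(n,d)\ge\mathbb R(d)$ and*
$$\int_{d_0}^1\big(R_\bullet(n,d)-\mathbb R(d)\big)\,\mathrm dd\le C\,\frac{\log n}{n}.\tag{15}$$

*Proof.* Section V-C.

### C. A formula for general sources

For an arbitrary law $P$ on $\mathcal X^n$, the information density across the cut at $t$ is
$$\imath_t(\mathbf x)=\log\frac{P(\mathbf x)}{P(x_1^t)\,P(x_{t+1}^n)},\qquad \imath_0=\imath_n=0.$$
Let $q_n(d,\epsilon)=\min\{\gamma:\mathbb P[\jmath^*_n(\mathbf X,d)>\gamma]\le\epsilon\}$.

**Theorem 3.** *Let $P$ be any law on $\mathcal X^n$, $n\ge2$, and let $\rho$ satisfy (2). Suppose that $\delta\in(0,\frac12)$ and $\kappa\ge0$ satisfy*
$$\mathbb P\big[\max_t\imath_t(\mathbf X)>\kappa\big]\le\delta.\tag{16}$$
*Then for all $d\in[d_0,1]$ and $\epsilon\in(3\delta,1-\delta)$,*
$$q_n(d,\epsilon+\delta)-C\log\frac n\delta\ \le\ \log M^\star(n,d,\epsilon)\ \le\ q_n(d,\epsilon-3\delta)+2\kappa+C\log\frac n\delta.\tag{17}$$
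*Here $C$ depends only on $|\mathcal Y|$ and $d_0$.*

*Proof.* Sections IV and V-A.

*Remark 2.* For a Markov source, (3) allows $\kappa=\log K$. More generally, suppose that at each cut the past and the future are conditionally independent given a variable with at most $S$ values. Data processing for the $\chi^2$-divergence gives $\mathbb Ee^{\imath_t(\mathbf X)}\le S$, so $\kappa=\log(nS/\delta)$ satisfies (16). With $\delta=1/n$, the error terms in (17) are then $O(\log n)$ for renewal processes with arbitrary gap law, for time-varying Markov chains of order $O(\log n)$, and for exchangeable binary sequences.

### D. Technical tools

*1) Normal approximation at a fixed slope.* The function $J_n$ is not known to be a sum of local terms, so we work directly from Lemmas 1 and 2.

**Theorem 4.** *For a Markov source there is a continuous function $v:[0,\Lambda]\to[0,\infty)$ such that, for all $n\ge1$ and $\lambda\in[0,\Lambda]$,*
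$$\Big|\sqrt{\operatorname{Var}J_n(\mathbf X,\lambda)}-\sqrt{nv(\lambda)}\Big|\le C.\tag{18}$$
*If $n\ge2$ and $\sigma=\sqrt{nv(\lambda)}>0$, then*
$$\sup_\gamma\Big|\mathbb P\big[J_n(\mathbf X,\lambda)-nF(\lambda)>\gamma\big]-Q(\gamma/\sigma)\Big|\le\frac{C\log n}{\sigma}.\tag{19}$$

*Proof.* Appendix B-B.

*2) The cost of maximizing over the slope.* We do not know that $J_n$ varies regularly with $\lambda$, uniformly in $n$. We therefore replace it by a surrogate.

**Theorem 5 (Area bound).** *For a Markov source there are functions $U_n:\mathcal X^n\times[0,\Lambda]\to(-\infty,\infty)$, continuous in $\lambda$ and $\Lambda$-Lipschitz in $\mathbf x$ for the Hamming distance, with the following properties. For each $n$ and $\lambda$ there is a distribution $\nu$ such that*
$$e^{-U_n(\mathbf x,\lambda)}\le10\,Z_\nu(\mathbf x,\lambda)\quad\text{for all }\mathbf x.\tag{20}$$
*Furthermore, the quantities*
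$$H_n(\mathbf x,d)=\max_{0\le\lambda\le\Lambda}\{U_n(\mathbf x,\lambda)-\lambda nd\},\qquad \Gamma_n(d)=\big(\mathbb EH_n(\mathbf X,d)-n\mathbb R(d)\big)_+\tag{21}$$
*satisfy*
$$\int_{d_0}^1\Gamma_n(d)\,\mathrm dd\le C\log 2n.\tag{22}$$

*Proof.* Appendix B-C.

The idea is as follows. The area under the Legendre transform of a concave function is a quadratic functional of its derivative. For a random concave function, the expected excess area is thus an integrated variance, and variances add over independent blocks. The area is also monotone in the function, so it is stable under bounded errors, which derivatives are not.

To use this we need a concave approximation to $J_n$ whose error is $O(1)$ and not $O(\log n)$. We construct one for $J_n+nF$. The deterministic term adds curvature and leaves all variances unchanged.

## IV. Converse

Take a codebook of size $M$ with excess-distortion probability at most $\epsilon$. Let $\nu$ be uniform on it, and let $\mathcal S$ be the event that it meets $\mathcal B(\mathbf X,d)$. On $\mathcal S$ we have $Z_\nu(\mathbf X,\lambda)\ge e^{-\lambda nd}/M$. By (10) and Markov's inequality,
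$$\mathbb P\big[\mathcal S,\ J_n(\mathbf X,\lambda)-\lambda nd>\log M+s\big]\le e^{-s}.\tag{23}$$
This is the converse of [8, Th. 7], written for an arbitrary slope.

*Proof of the lower bound in Theorem 3.* Sum (23) over $\lambda\in\mathcal G_n$ with $s=\log(|\mathcal G_n|/\delta)$. This gives $\mathbb P[\jmath^*_n(\mathbf X,d)>\log M+s]\le\epsilon+\delta$, so $q_n(d,\epsilon+\delta)\le\log M+s$. ∎

*Proof of Theorem 1(a).* Since $|\Delta_n(d)|\le Cn$, we may assume that $n$ is large. Put $\sigma=\sqrt{n\mathbb V(d)}\le C\sqrt n$ and $\gamma=\log M-n\mathbb R(d)+\log n$. Taking $\lambda=\lambda_d$ and $s=\log n$ in (23) gives
$$\mathbb P\big[J_n(\mathbf X,\lambda_d)-nF(\lambda_d)>\gamma\big]\le\epsilon+1/n.$$
Let $C_1$ be a large constant. If $\sigma\ge C_1\log n$, then (19) gives $Q(\gamma/\sigma)\le\epsilon+C\log n/\sigma$. As $Q^{-1}$ is Lipschitz near $\epsilon$, we get $\gamma\ge\sigma Q^{-1}(\epsilon)-C\log n$.

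If $\sigma<C_1\log n$, then (12), (18) and Chebyshev's inequality give $\gamma\ge-C\log n$. The same conclusion follows, because $\sigma|Q^{-1}(\epsilon)|\le C\log n$. ∎

## V. Achievability

### A. A lossy AEP for arbitrary sources

**Lemma 3.** *Under the assumptions of Theorem 3 there is a distribution $\bar\nu$ on $\mathcal Y^n$, not depending on $d$, such that $\ell(\mathbf x,d)=-\log\bar\nu(\mathcal B(\mathbf x,d))$ is always at most $Cn$ and, with probability at least $1-2\delta$,*
$$\ell(\mathbf X,d)\le\jmath^*_n(\mathbf X,d)+2\kappa+C\log\frac n\delta\quad\text{for all }d\in[d_0,1].\tag{24}$$
*The constant $C$ depends only on $|\mathcal Y|$ and $d_0$.*

*Proof.* Appendix C.

The corresponding lemmas in [8], [10], [11] apply a central limit theorem to the distortion under a tilted test channel. No such theorem is available here. Instead we find two adjacent slopes whose reproductions have distortions on opposite sides of $nd$. We then join a prefix of one reproduction to a suffix of the other.

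*Proof of the upper bound in Theorem 3.* Draw $M$ codewords independently from $\bar\nu$. For any $\gamma$, the average excess-distortion probability is at most
$$\mathbb E\exp\big(-Me^{-\ell(\mathbf X,d)}\big)\le\mathbb P[\ell(\mathbf X,d)>\gamma]+\exp(-Me^{-\gamma}).\tag{25}$$
Take $\gamma=q_n(d,\epsilon-3\delta)+2\kappa+C\log(n/\delta)$ and $M=\lceil e^\gamma\log(1/\delta)\rceil$. By Lemma 3, the right side is at most $\epsilon$. ∎

### B. Achievability proof for Theorem 1

**Lemma 4.** *For a Markov source, split $\{1,\dots,n\}$ into halves $L$ and $R$ of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For any partition into $k$ intervals $I$ that refines this split, and any $d\in[d_0,1]$,*
$$\Delta_n(d)\le Cg,\qquad\text{where } g=\log n+k+\sum_I\Gamma_{|I|}(d).\tag{26}$$

*Proof.* We may assume that $n$ is large. Apply (20) on each interval, and then (10) to the product of the resulting distributions. For each $\lambda\in[0,\Lambda]$ this gives
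$$\mathbb E\exp\Big(J_n(\mathbf X,\lambda)-\sum_IU_{|I|}(\mathbf X_I,\lambda)\Big)\le10^k.\tag{27}$$

Let $\tilde{\mathbf X}$ have independent halves, coupled with $\mathbf X$ as in Lemma 2. For $S\in\{L,R\}$ put $H^S=\sum_{I\subseteq S}H_{|I|}(\tilde{\mathbf X}_I,d)$. We use Markov's inequality in (27), a union bound over $\mathcal G_n$, and the Lipschitz property of $U_{|I|}$. They show that with probability at least $1-2/n$,
$$\jmath^*_n(\mathbf X,d)\le H^L+H^R+C(k+\log n).\tag{28}$$

Define
$$W^S=J_{|S|}(\tilde{\mathbf X}_S,\lambda_d)-|S|F(\lambda_d),\qquad \Xi^S=H^S-|S|\mathbb R(d)-W^S,\qquad G^S=(\Xi^S)_+.$$
By (12), $\mathbb EW^S\ge0$, so $\mathbb E\Xi^S\le\sum_I\Gamma_{|I|}(d)$. Evaluating (21) at $\lambda_d$ gives
$$-\Xi^S\le J_{|S|}(\tilde{\mathbf X}_S,\lambda_d)-\sum_{I\subseteq S}U_{|I|}(\tilde{\mathbf X}_I,\lambda_d).$$
By (27) applied to the half $S$, $\mathbb E(-\Xi^S)_+\le\log(1+10^k)$. Therefore $\mathbb EG^S\le Cg$.

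Write $W=W^L+W^R$ and $\sigma=\sqrt{n\mathbb V(d)}$, so that $H^L+H^R\le n\mathbb R(d)+W+G^L+G^R$. We claim that for a large constant $C'$ and $\gamma=\sigma Q^{-1}(\epsilon)+C'g$,
$$\mathbb P[W+G^L+G^R>\gamma]\le\epsilon-5/n.\tag{29}$$

Suppose first that $\sigma\ge C_1g$ for a large constant $C_1$. The event in (29) implies that $W>\gamma$, or that $\gamma-2G^S<W\le\gamma$ for one of the two halves $S$. Given the left half, the event $\gamma-2G^L<W\le\gamma$ confines the independent variable $W^R$ to an interval of length $2G^L$. By (19), its conditional probability is at most $C(G^L+\log n)/\sigma$. The same holds with the halves exchanged.

Applying (19) to both halves also gives $\mathbb P[W>\gamma]\le Q(\gamma/\sigma)+C\log n/\sigma$. So for every $\gamma$, the left side of (29) is at most $Q(\gamma/\sigma)+Cg/\sigma$. Since $1/n\le Cg/\sigma$ and $Q^{-1}$ is Lipschitz near $\epsilon$, (29) follows.

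If $\sigma<C_1g$, then $\mathbb E|W|\le Cg$ by (12) and (18), and (29) follows from Markov's inequality.

By (28) and (29), $q_n(d,\epsilon-3/n)\le n\mathbb R(d)+\sigma Q^{-1}(\epsilon)+Cg$. Theorem 3 with $\delta=1/n$ and $\kappa=\log K$ completes the proof. ∎

*Proof of Theorem 1(b).* Apply Lemma 4 with $k=2$, integrate using (22), and combine with part (a). ∎

*Proof of Theorem 1(c).* By (22), the series $\sum_{i\ge0}(i+1)^{-2-\eta}\Gamma_{2^i}(d)$ is integrable on $[d_0,1]$, and hence finite almost everywhere. Partition each half according to the binary expansion of its length. Then $k\le C\log n$, and wherever the series is finite,
$$\sum_I\Gamma_{|I|}(d)\le2\sum_{i\le\log_2n}\Gamma_{2^i}(d)=O(\log^{2+\eta}n).$$
Apply Lemma 4 and part (a), and let $d_0$ and $\eta$ tend to zero along sequences. The functions $\Gamma_n$ do not involve $\epsilon$. ∎

*Proof of Theorem 1(d).* Take $d_0<d$. The function $\mathbb EH_m(\mathbf X,\cdot)$ is convex, so its value at $d$ is at most its average over $[d-w,d+w]$. By (22) and the hypothesis,
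$$\Gamma_m(d)=O(mw^2+w^{-1}\log m).$$
Choose $w=(\log m/m)^{1/3}$, and apply Lemma 4 with $k=2$ and part (a). ∎

### C. Proof of Theorem 2

Shannon's converse gives $R_\bullet(n,d)\ge\mathbb R_n(d)\ge\mathbb R(d)$. For the upper bounds we may assume $n\ge3$.

By (27) with $k=1$ and Jensen's inequality, $\mathbb E\max_{\lambda\in\mathcal G_n}(J_n-U_n)\le\log(10|\mathcal G_n|)$. Hence $\mathbb E\jmath^*_n\le\mathbb EH_n+C\log n$. Lemma 3 with $\delta=1/n$, together with (22), now gives
$$\int_{d_0}^1\big(\mathbb E\ell(\mathbf X,d)-n\mathbb R(d)\big)\,\mathrm dd\le C\log n.\tag{30}$$

*Variable-length codes.* As in [14], [15], draw an infinite codebook from $\bar\nu$, and let $T$ be the index of the first codeword in $\mathcal B(\mathbf X,d)$. Then $\mathbb E[\log T\mid\mathbf X]\le\ell(\mathbf X,d)\le Cn$. The positive integers have a prefix code with lengths at most $\log T+2\log(1+\log T)+C$ nats. By Jensen's inequality the expected length is at most $\mathbb E\ell(\mathbf X,d)+C\log n$, and some codebook does at least as well. Now apply (30).

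*Average distortion.* For $u\ge0$, let $D_n(u)$ be the least expected per-letter distortion with $\lfloor e^u\rfloor$ codewords. Since $\bar\nu$ does not depend on $d$, we can integrate (25) over $d$, with $\gamma=u-\log2n$. This gives
$$(D_n(u)-d_0)_+\le\int_{d_0}^1\mathbb P[\ell(\mathbf X,d)+\log2n>u]\,\mathrm dd+e^{-n}.$$
We have $nR_{\rm av}(n,d)>u$ exactly when $D_n(u)>d$, and $D_n(u)=0$ for $u\ge n\log|\mathcal Y|$. By Fubini's theorem,
$$n\int_{d_0}^1R_{\rm av}(n,d)\,\mathrm dd=\int_0^{n\log|\mathcal Y|}(D_n(u)-d_0)_+\,\mathrm du\le\int_{d_0}^1\mathbb E\ell(\mathbf X,d)\,\mathrm dd+C\log n.$$
Again apply (30). ∎

## VI. Conclusion

For finite, irreducible, aperiodic Markov chains and distortion measures satisfying (2), we obtained finite blocklength expansions under three distortion criteria. In the mean over $d\ge d_0$, the remainders have the same order as for memoryless sources. The proofs use the optimality condition (10) and never identify the optimal reproduction process.

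Several problems remain open.

- Is $\Delta_n(d)=O(\log n)$ at every $d>0$? By Lemma 4, a pointwise version of (22) would suffice.
- The coefficient of $\log n$ is not determined here.
- Theorems 1 and 2 do not cover continuous sources under squared error. An extension would need substitutes for (3) and for the boundedness of $\rho$.

## Appendix A

### A. A roadmap

Lemmas 1 and 2 give Theorem 4. Together with Lemmas 5 and 6 they give Theorem 5. Inequality (10) gives Lemma 3 and Theorem 3. Theorem 1 combines Theorems 3, 4 and 5. Theorem 2 combines Lemma 3 and Theorem 5.

### B. Classical theorems

*Esseen's smoothing inequality* [18, Ch. XVI.3]. Let $S$ be a centered random variable with characteristic function $\psi$, and let $s,T>0$. Then
$$\sup_\gamma\big|\mathbb P[S>\gamma]-Q(\gamma/s)\big|\le\frac1\pi\int_{-T}^T\frac{|\psi(t)-e^{-s^2t^2/2}|}{|t|}\,\mathrm dt+\frac{24}{\pi\sqrt{2\pi}\,sT}.$$

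*Burkholder's inequality* [19]. A finite martingale difference sequence $(\zeta_t)$ satisfies $\|\sum_t\zeta_t\|_4^2\le C_0\|\sum_t\zeta_t^2\|_2$, where $C_0$ is an absolute constant.

## Appendix B: Proofs in Section III

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The function $u\mapsto\mathbb E\log Z_{(1-u)\nu_\lambda+u\nu}(\mathbf X,\lambda)$ on $[0,1]$ is maximized at $u=0$. Its derivative there is $\mathbb E[Z_\nu/Z_{\nu_\lambda}]-1$, which proves (10).

Taking $\nu$ to be the product of the optimal distributions of the blocks gives $\mathbb Ee^B\le1$. Next use (3), and then (10) on each block with $\nu$ a point mass:
$$\mathbb Ee^{-B}\le K^{k-1}\sum_{\mathbf y}\nu_\lambda(\mathbf y)\prod_I\mathbb E\,e^{J_{|I|}(\mathbf X_I,\lambda)-\lambda\rho(\mathbf X_I,\mathbf y_I)}\le K^{k-1}.$$
By Jensen's inequality, $F_n$ is subadditive and $F_n-\log K$ is superadditive. Fekete's lemma gives (12). ∎

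*Lemma 2.* Let $\mathbf X=\tilde{\mathbf X}$ on the first interval. On each later interval, continue $\mathbf X$ from its last state independently of $\tilde{\mathbf X}$ until the two chains meet. Let $\mathbf X$ follow $\tilde{\mathbf X}$ for the rest of that interval. Then $\mathbf X$ has the correct law.

Some power of the transition matrix has only positive entries. Hence each meeting time has an exponential tail, uniformly in the preceding intervals. Conditioning successively on the intervals gives the bound. ∎

### B. Proof of Theorem 4

Fix $\lambda\in[0,\Lambda]$. Let $W_m=J_m(X_1^m,\lambda)-F_m(\lambda)$, $s_m=\|W_m\|_2$ and $\psi_m(t)=\mathbb Ee^{\mathrm itW_m}$. By Lemmas 1 and 2 and the Lipschitz property of $J_m$, whenever $m=m_1+\dots+m_k$ there is a coupling in which
$$W_m=\sum_{j=1}^k\tilde W_j+B,\qquad \mathbb EB=0,\qquad \mathbb Ee^{c|B|}\le C^k.\tag{31}$$
Here the $\tilde W_j$ are independent, and $\tilde W_j$ is distributed as $W_{m_j}$.

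*Step 1: the variance.* By (31), $|s_{a+b}-(s_a^2+s_b^2)^{1/2}|\le C$. Split a block of length $km$ repeatedly into nearly equal parts whose lengths are multiples of $m$. This takes $\lceil\log_2k\rceil$ rounds. In round $i=0,1,\dots$, at most $2^i$ parts are split, so the Euclidean norm of the vector of their $s$-values changes by at most $C2^{i/2}$. Thus
$$|s_{km}-\sqrt k\,s_m|\le C\sqrt k.$$
Comparing $m$ and $m'$ through $mm'$ shows that $s_m/\sqrt m$ is a Cauchy sequence and lies within $C/\sqrt m$ of its limit $\sqrt v$. This proves (18), and the case $m=1$ gives $v\le C$.

For fixed $m$, the values of $Z_{\nu_\lambda}(\cdot,\lambda)$ on the support of $P$ are unique. By compactness they are continuous in $\lambda$. So $s_m$ is continuous in $\lambda$, and $\sqrt v$ is a uniform limit of continuous functions.

*Step 2: the fourth moment.* We show that
$$\|W_m\|_4\le C(\sqrt{mv}+\log2m).\tag{32}$$
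Let $\zeta_t$ be the increments of the martingale $\mathbb E[W_m|X_1^t]$. Two continuations of the chain from different states can be coupled with a bounded expected number of disagreements. Hence $|\zeta_t|\le C$.

Write $W_m=W_t(X_1^t)+W_{m-t}(X_{t+1}^m)+B_t$, with $W_0=0$. By Lemma 1, $\mathbb Ee^{|B_t|}\le C$. Using (3) and (18),
$$\mathbb E\Big[\sum_{u>t}\zeta_u^2\,\Big|\,X_1^t\Big]=\operatorname{Var}(W_m|X_1^t)\le2Ks_{m-t}^2+2\mathbb E[B_t^2|X_1^t]\le\mathbb E[\xi|X_1^t],$$
where $\xi=C(mv+1)+2\max_tB_t^2$. The exponential tails give $\|\xi\|_2\le C(mv+\log^22m)$.

For $A=\sum_t\zeta_t^2$ we obtain
$$\mathbb EA^2=\mathbb E\sum_t\zeta_t^4+2\,\mathbb E\sum_t\zeta_t^2\sum_{u>t}\zeta_u^2\le\mathbb E[A(C+2\xi)].$$
By Cauchy-Schwarz, $\|A\|_2\le C+2\|\xi\|_2$. Burkholder's inequality gives (32).

*Step 3: small frequencies.* Fix $n$, and put $L=\log n$ and $z=\sigma/L$. We may assume that $z$ exceeds a large constant, since otherwise (19) is trivial. As $v\le C$, this also makes $n$ large.

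Let $\sigma_m=\sqrt{mv}$ and $m_0=\lceil L^2/v\rceil$. For $m_0\le m\le n$ we have $\sigma_m\ge L$. Hence $0.9\sigma_m\le s_m\le1.1\sigma_m$ and $\|W_m\|_4\le C\sigma_m$. We claim that for these $m$,
$$e_m(t):=|\psi_m(t)-e^{-s_m^2t^2/2}|\le CL\sigma_m^2|t|^3\quad\text{if }|t|\sigma_m\le4.\tag{33}$$
If $m<2m_0$, then $\sigma_m\le CL$, and (33) is Taylor's formula.

Otherwise split $m=a+b$ into nearly equal parts, both at least $m_0$. By (31), $W_m=S+B$, where $S$ has characteristic function $\psi_a\psi_b$. Put $\theta=s_m^2-s_a^2-s_b^2$, so that $|\theta|\le C\sigma_m$. The function $r(u)=e^{\mathrm iu}-1-\mathrm iu+u^2/2$ satisfies $|r'(u)|\le u^2/2$. Therefore
$$\big|\psi_m(t)-\psi_a(t)\psi_b(t)+\theta t^2/2\big|\le|t|^3\,\mathbb E\big[|B|(W_m^2+S^2)\big]\le C\sigma_m^2|t|^3.$$
Also,
$$\big|e^{-s_m^2t^2/2}-e^{-(s_a^2+s_b^2)t^2/2}+\theta t^2/2\big|\le C|\theta|\sigma_m^2t^4\le C\sigma_m^2|t|^3.$$
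Thus $e_m\le e_a+e_b+C\sigma_m^2|t|^3$. Iterate until all parts are shorter than $2m_0$. There are at most $CL$ rounds, each contributing at most $C\sigma_m^2|t|^3$. The final parts together contribute at most $CL\sigma_m^2|t|^3$. This proves (33).

*Step 4: decay.* Let $T=c_1/L$ for a sufficiently small constant $c_1$. For $|t|\le T$ and $m_0\le m\le n$, we claim that
$$|\psi_m(t)|\le e^{-\sigma_m^2t^2/4}\ \text{ if }|t|\sigma_m\le4,\qquad |\psi_m(t)|\le\tfrac12\ \text{ if }|t|\sigma_m\ge2.\tag{34}$$
Put $u=|t|\sigma_m$. If $u\le4$, then (33) gives
$$|\psi_m(t)|\le e^{-0.4u^2}+Cc_1u^2\le e^{-u^2/4}.$$
This proves the first bound, and the second for $2\le u\le4$.

If $u>4$, then $\sigma_m>4L/c_1$, so $m\ge2m_0$. The two halves $a,b$ of $m$ satisfy $|t|\sigma_a,|t|\sigma_b\ge4/\sqrt3>2$. By (31) and induction on $m$,
$$|\psi_m(t)|\le|\psi_a(t)\psi_b(t)|+C|t|\le\tfrac14+\tfrac14.$$

*Step 5: smoothing.* Apply (31) to $n$, with $k=\lceil2\log_2z\rceil\le CL$ nearly equal lengths $m_j$. Since $n=z^2L^2/v$, all these lengths are at least $m_0$. Put $\bar s^2=\sum_js_{m_j}^2$. By (18), $|\bar s-\sigma|\le C\sqrt k$.

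Let $|t|\le T$. If $|t|\sigma_{m_j}\le4$ for all $j$, then (33) and (34) give
$$\Big|\prod_j\psi_{m_j}(t)-e^{-\bar s^2t^2/2}\Big|\le CL\sigma^2|t|^3e^{-\sigma^2t^2/8}.$$
Otherwise $|t|\ge1/\sigma$, and $|t|\sigma_{m_j}\ge2$ for all $j$. Both terms on the left then have modulus at most $2^{-k}\le z^{-2}$.

By Esseen's inequality, the distribution functions of $\sum_j\tilde W_j$ and $\mathcal N(0,\bar s^2)$ differ by at most
$$C\Big(\frac L\sigma+\frac{\log z}{z^2}+\frac1{T\sigma}\Big)\le\frac Cz.$$
Replacing $\bar s$ by $\sigma$ costs at most $C\sqrt k/\sigma\le C/z$. Finally, (12) and (31) show that $J_n(\mathbf X,\lambda)-nF(\lambda)$ is within $CL$ of $\sum_j\tilde W_j$, except with probability $1/n\le C/z$. This proves (19). ∎

### C. Proof of Theorem 5

We need two deterministic lemmas.

**Lemma 5.** *Let $f$ be bounded, concave, nondecreasing and $n$-Lipschitz on $[0,\infty)$. There are finitely many affine functions $\tau_j\ge f$ on $[0,\infty)$, with slopes in $[0,n]$, such that on $[0,\Lambda]$*
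$$\min_j\tau_j\le f+1,\qquad \sum_je^{f-\tau_j}\le5.\tag{35}$$

*Proof.* Let $\tau_1$ be the tangent to $f$ at $\mu_1=0$. Suppose that $\tau_j\ge f$ touches $f$ at $\mu_j$. If $\tau_j\le f+1$ on $[\mu_j,\Lambda]$, or if $\mu_j>\Lambda$, stop.

Otherwise choose $c_j\in(\mu_j,\Lambda)$ with $\tau_j(c_j)=f(c_j)+1$. Let $\tau_{j+1}$ be the line of least slope through $(c_j,f(c_j)+1)$ that lies above $f$ on $[c_j,\infty)$. Its slope is between $0$ and that of $\tau_j$, so it also lies above $f$ on $[0,c_j]$.

If $\tau_{j+1}$ touches $f$ at some $\mu_{j+1}>c_j$, continue. If it does not, its slope is zero because $f$ is bounded. In that case $\tau_{j+1}\le f+1$ on $[c_j,\infty)$, and we stop. The procedure terminates because $\mu_{j+1}-\mu_j\ge1/n$. Each $\tau_j-f$ is convex, so the first bound in (35) holds.

Now consider two consecutive lines that touch $f$. The convex function $\tau_{j+1}-f$ equals $0$ at $\mu_{j+1}$ and $1$ at $c_j$, so it is at least $1$ at $\mu_j$. Since $\tau_{j+1}-\tau_j$ is nonincreasing, $\tau_{j+1}-\tau_j\ge1$ on $[0,\mu_j]$. Symmetrically, $\tau_j-\tau_{j+1}\ge1$ on $[\mu_{j+1},\infty)$.

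At any point, the lines that touch $f$ on a given side of that point thus contribute at most $\sum_{i\ge0}e^{-i}$ to the sum in (35). A final line that does not touch contributes at most $1$. The total is at most $2/(1-e^{-1})+1<5$. ∎

For a Lipschitz function $g$ on $[0,\Lambda]$ with $0\le g'\le N$, define the normalized area
$$\mathcal A_N(g)=\frac1N\int_0^N\max_{0\le\lambda\le\Lambda}\{g(\lambda)-\lambda r\}\,\mathrm dr.$$
It is nondecreasing in $g$, and $\mathcal A_N(g+a)=\mathcal A_N(g)+a$ for every constant $a$.

**Lemma 6.** *Let $g$ be a random function of this kind, taking finitely many values, such that $\mathbb Eg$ is concave. Then*
$$\mathbb E\mathcal A_N(g)\le\mathcal A_N(\mathbb Eg)+\frac1{2N}\int_0^\Lambda\operatorname{Var}g'(\lambda)\,\mathrm d\lambda,\tag{36}$$
*with equality if $g$ is always concave.*

*Proof.* We have $\max_\lambda\{g(\lambda)-\lambda r\}\le g(0)+\int_0^\Lambda(g'-r)_+$, with equality for concave $g$. Integrating over $r$ gives
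$$\mathcal A_N(g)\le g(0)+\frac1{2N}\int_0^\Lambda (g')^2,$$
again with equality for concave $g$. Take expectations, and use the equality case for $\mathbb Eg$. ∎

*Step 1: construction.* Apply Lemma 5 to $f=nF$, and write $\tau_j(\lambda)=\alpha_j+r_j\lambda$. By (6) and (12), $n\mathbb R_n(r_j/n)\le\alpha_j+\log K$. So some test channel has $I(\mathbf X;\mathbf Y)\le\alpha_j+\log K$ and $\mathbb E\rho(\mathbf X,\mathbf Y)\le r_j$. Let $\nu^j$ be its output distribution. By Jensen's inequality, for every $\lambda\ge0$,
$$\mathbb E[-\log Z_{\nu^j}(\mathbf X,\lambda)]\le I(\mathbf X;\mathbf Y)+\lambda\,\mathbb E\rho(\mathbf X,\mathbf Y)\le\tau_j(\lambda)+\log K.\tag{37}$$

Let $L,R$ be the halves of $\{1,\dots,n\}$, of lengths $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. Define recursively
$$e^{-\Phi_n(\mathbf x,\lambda)}=\sum_je^{-\tau_j(\lambda)}Z_{\nu^j}(\mathbf x,\lambda)+\frac1{20}\,e^{-\Phi_a(\mathbf x_L,\lambda)-\Phi_b(\mathbf x_R,\lambda)},\tag{38}$$
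where the last term is omitted for $n=1$. Set $U_n=\Phi_n-nF$.

By induction, $e^{-\Phi_n(\mathbf x,\cdot)}$ is a finite positive combination of functions $e^{-\lambda r}$ with $0\le r\le2n$. Hence $\Phi_n$ is smooth and concave in $\lambda$, with $0\le\Phi_n'\le2n$. Also by induction, changing one letter of $\mathbf x$ changes every term in (38) by a factor of at most $e^\Lambda$. This is the Lipschitz property.

To prove (20), multiply (38) by $e^{nF(\lambda)}$. By (35), the sum over $j$ becomes at most $5Z_{\nu'}$, where $\nu'$ is a mixture of the $\nu^j$. By induction, the last term becomes at most $\frac{100}{20}Z_{\nu''}$ for a product distribution $\nu''$. So (20) holds with $\nu=(\nu'+\nu'')/2$.

From (20) we get $\mathbb EU_n\ge F_n-\log10$. Keeping only the best $j$ in (38), and using (35) and (37), we get an upper bound. Together they give, on $[0,\Lambda]$,
$$2nF-\log10\le\mathbb E\Phi_n\le2nF+2+\log K.\tag{39}$$

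*Step 2: the doubling inequality.* Let
$$\mathcal E_n=\int_0^\Lambda\operatorname{Var}\Phi_n'(\mathbf X,\lambda)\,\mathrm d\lambda.$$
Couple $\mathbf X$ with a string $\tilde{\mathbf X}$ having independent halves, as in Lemma 2. Put $S(\lambda)=\Phi_a(\tilde{\mathbf X}_L,\lambda)+\Phi_b(\tilde{\mathbf X}_R,\lambda)$. The last term of (38) gives, simultaneously for all $\lambda\in[0,\Lambda]$,
$$\Phi_n(\mathbf X,\lambda)\le S(\lambda)+\log20+\Lambda D.$$
Apply $\mathcal A_{2n}$ and take expectations. Both $\Phi_n$ and $S$ are concave, $\mathbb ED\le C$, and the two summands of $S$ are independent. The equality case of Lemma 6 therefore gives
$$\mathcal A_{2n}(\mathbb E\Phi_n)+\frac{\mathcal E_n}{4n}\le\mathcal A_{2n}(\mathbb ES)+\frac{\mathcal E_a+\mathcal E_b}{4n}+C.$$
By (39), $\mathbb ES\le\mathbb E\Phi_n+C$, so $\mathcal A_{2n}(\mathbb ES)\le\mathcal A_{2n}(\mathbb E\Phi_n)+C$. Therefore
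$$\mathcal E_n\le\mathcal E_a+\mathcal E_b+Cn.$$
Since $\mathcal E_1\le\Lambda$, it follows that
$$\mathcal E_n\le Cn\log2n.\tag{40}$$

*Step 3: removing the added curvature.* Consider
$$g(\lambda)=nF(\lambda)+\Phi_n(\mathbf X,\lambda)-\mathbb E\Phi_n(\mathbf X,\lambda)+2n\lambda.$$
It satisfies $0\le g'\le5n$, and its mean $nF(\lambda)+2n\lambda$ is concave. Lemma 6 with $N=5n$ gives
$$\int_0^{5n}\Big(\mathbb E\max_\lambda\{g(\lambda)-\lambda r\}-\max_\lambda\{\mathbb Eg(\lambda)-\lambda r\}\Big)\mathrm dr\le\frac{\mathcal E_n}2.$$
The integrand is nonnegative, so we may restrict the integral to $r=2n+nd$ with $d\in[d_0,1]$.

For these $r$, the second maximum equals $n\mathbb R(d)$ by (7). By (39), $U_n(\mathbf X,\lambda)\le g(\lambda)-2n\lambda+C$, so the first maximum is at least $H_n(\mathbf X,d)-C$. Hence
$$\int_{d_0}^1\Gamma_n(d)\,\mathrm dd\le\frac{\mathcal E_n}{2n}+C,$$
and (40) gives (22). ∎

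## Appendix C: Proof of Lemma 3

In this appendix, constants depend only on $|\mathcal Y|$ and $d_0$. For a cut $t\in\{0,\dots,n\}$, write $L=\{1,\dots,t\}$ and $R=\{t+1,\dots,n\}$. Let $\nu_\lambda^L$ and $\nu_\lambda^R$ be the corresponding marginals of $\nu_\lambda$. For $\lambda\in\mathcal G_n\setminus\{\Lambda\}$, put $\lambda'=\lambda+1/n$.

Let $\bar\nu$ be the equal-weight mixture of the uniform distribution on $\mathcal Y^n$ and the products $\nu_\lambda^L\times\nu_{\lambda'}^R$, over all $t$ and $\lambda$. It has at most $Cn^2$ components. By (2), the uniform component gives $\ell\le Cn$.

Let $s=C_2\log(n/\delta)$ for a large constant $C_2$. If $s>n$, the bound $\ell\le Cn$ already implies (24). So assume $s\le n$.

*Step 1: the test channels.* For each $\lambda\in\mathcal G_n$, draw $\mathbf Y^\lambda$ given $\mathbf X=\mathbf x$ from the law
$$\nu_\lambda(\mathbf y)\,e^{J_n(\mathbf x,\lambda)-\lambda\rho(\mathbf x,\mathbf y)}.$$
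By (10) for point masses, the marginal law of $\mathbf Y^\lambda$ is at most $\nu_\lambda$ pointwise, and hence equal to it. The information density of $(\mathbf X,\mathbf Y^\lambda)$ is therefore
$$i^\lambda=J_n(\mathbf X,\lambda)-\lambda\rho(\mathbf X,\mathbf Y^\lambda)\le\Lambda n.$$

For $S\in\{L,R\}$, let $i_S^\lambda$ be the information density of $(\mathbf X_S,\mathbf Y_S^\lambda)$, and put
$$\rho_S^\lambda=\rho(\mathbf X_S,\mathbf Y_S^\lambda),\qquad \ell_S^\lambda=-\log\nu_\lambda^S\{\mathbf y:\rho(\mathbf X_S,\mathbf y)\le\rho_S^\lambda\},\qquad a_S^\lambda=\ell_S^\lambda+\lambda\rho_S^\lambda.$$
All these quantities are zero when $S$ is empty.

*Step 2: a likely event.* We require the following inequalities for all cuts and all grid slopes.

1. *If $\imath_t(\mathbf X)\le\kappa$, then $i_L^\lambda+i_R^\lambda\le i^\lambda+\kappa+s$.* This fails with probability at most $e^{-s}$, because
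$$\mathbb E\big[\mathbf 1\{\imath_t\le\kappa\}e^{i_L^\lambda+i_R^\lambda-i^\lambda}\big]\le e^\kappa\sum_{\mathbf y}\nu_\lambda(\mathbf y)\sum_{\mathbf x}P(\mathbf x_L|\mathbf y_L)P(\mathbf x_R|\mathbf y_R)=e^\kappa.$$

2. *$\ell_S^\lambda\le i_S^\lambda+s$.* Condition on $\mathbf X_S=\mathbf x$. Let $w(\mathbf y)\le e^{\Lambda n}$ be the conditional density of $\mathbf Y_S^\lambda$ with respect to $\nu_\lambda^S$. Let $u(\mathbf y)=\nu_\lambda^S\{\mathbf y':\rho(\mathbf x,\mathbf y')\le\rho(\mathbf x,\mathbf y)\}$, so that $\nu_\lambda^S\{u\le z\}\le z$ for all $z\ge0$. Failure means $w<e^{-s}/u$. Its probability is at most
$$\mathbb E_{\nu_\lambda^S}\min\{e^{-s}/u,\,e^{\Lambda n}\}\le\int_0^1\min\{e^{-s}/z,\,e^{\Lambda n}\}\,\mathrm dz=e^{-s}(1+s+\Lambda n).$$

3. *For $\lambda<\Lambda$, $a_L^{\lambda'}+a_R^\lambda\ge J_n(\mathbf X,\lambda)-s$.* For $\nu=\nu_{\lambda'}^L\times\nu_\lambda^R$ we have $Z_\nu(\mathbf X,\lambda)\ge\exp(-a_L^{\lambda'}-a_R^\lambda)$, since $\lambda\le\lambda'$. By (10), the failure probability is at most $e^{-s}$.

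4. *$J_n(\mathbf X,\Lambda)\le n\log|\mathcal Y|+s$ and $i^\Lambda\ge-s$.* Each fails with probability at most $e^{-s}$. For the first, use (2) and (10) with uniform $\nu$. For the second, use $\mathbb Ee^{-i^\Lambda}\le1$.

There are at most $Cn^2$ requirements. If $C_2$ is large, then with probability at least $1-2\delta$ they all hold and $\max_t\imath_t(\mathbf X)\le\kappa$. We work on this event, which does not depend on $d$.

*Step 3: splicing.* Requirements 1 and 2 give, for every cut and every $\lambda\in\mathcal G_n$,
$$a_L^\lambda+a_R^\lambda\le J_n(\mathbf X,\lambda)+\kappa+3s.\tag{41}$$
Add (41) for $\lambda$ and for $\lambda'$, and subtract requirement 3. This gives
$$a_L^\lambda+a_R^{\lambda'}\le J_n(\mathbf X,\lambda')+2\kappa+7s.\tag{42}$$

Fix $d\in[d_0,1]$. Suppose first that $\rho(\mathbf X,\mathbf Y^0)\le nd$. Then (41) with $\lambda=0$ and $t=n$ gives $-\log\nu_0(\mathcal B(\mathbf X,d))\le\kappa+3s$. Since $\nu_0$ is a component of $\bar\nu$ and $\jmath^*_n\ge0$, (24) follows.

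Suppose next that $\rho(\mathbf X,\mathbf Y^0)>nd$. By requirement 4 and the choice of $\Lambda$,
$$\rho(\mathbf X,\mathbf Y^\Lambda)\le\frac{n\log|\mathcal Y|+2s}{\Lambda}\le nd_0\le nd.$$
Hence some pair of adjacent slopes satisfies
$$\rho(\mathbf X,\mathbf Y^{\lambda'})\le nd<\rho(\mathbf X,\mathbf Y^\lambda).$$
As $t$ runs from $0$ to $n$, the spliced distortion $r_t=\rho_L^\lambda+\rho_R^{\lambda'}$ moves from the first of these values to the second, in steps of size at most $1$. Choose $t$ with $nd-1<r_t\le nd$.

Since $r_t\le nd$, the product of the two balls that define $\ell_L^\lambda$ and $\ell_R^{\lambda'}$ is contained in $\mathcal B(\mathbf X,d)$. Moreover,
$$\lambda\rho_L^\lambda+\lambda'\rho_R^{\lambda'}\ge\lambda'r_t-1\ge\lambda'nd-\Lambda-1.$$
By (42),
$$-\log(\nu_\lambda^L\times\nu_{\lambda'}^R)(\mathcal B(\mathbf X,d))\le\ell_L^\lambda+\ell_R^{\lambda'}\le\jmath^*_n(\mathbf X,d)+2\kappa+7s+\Lambda+1.$$
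This product has weight at least $1/(Cn^2)$ in $\bar\nu$, which proves (24). ∎

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, part 4, 1959.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, no. 4, 1970.

[4] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, vol. 17, no. 5, 1971.

[5] S. Jalali and T. Weissman, "New bounds on the rate-distortion function of a binary Markov source," in *Proc. IEEE Int. Symp. Inf. Theory*, 2007.

[6] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion. Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[7] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," in *Proc. Data Compression Conf.*, 2011.

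[8] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[9] V. Y. F. Tan, "Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources," arXiv:2611.13573, 2026.

[10] P. Tian and V. Kostina, "The dispersion of the Gauss-Markov source," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019; arXiv:1804.09418.

[11] E. Taşçı and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[12] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[13] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[14] I. Kontoyiannis, "Pointwise redundancy in lossy data compression and universal lossy data compression," *IEEE Trans. Inf. Theory*, vol. 46, no. 1, 2000.

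[15] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, 2002.

[16] P. H. Algoet and T. M. Cover, "Asymptotic optimality and asymptotic equipartition properties of log-optimum investment," *Ann. Probab.*, vol. 16, no. 2, 1988.

[17] P. Erdős and T. Kővári, "On the maximum modulus of entire functions," *Acta Math. Acad. Sci. Hungar.*, vol. 7, 1956.

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[19] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, no. 1, 1973.
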